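# Hiding the Exponent: The Cost of Floating-Point Accuracy in Private Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog secret sharing lets non-communicating servers compute on private data in floating point, with the aim of avoiding the overflows of fixed point. We ask whether any such protocol can keep the defining property of floating point: relative accuracy over $2^q$ binary orders of magnitude at a cost of $q$ exponent bits. With the usual number of servers, none can. For degree-$D$ polynomials, $t$ colluding servers and $Dt<N\le (D+1)t$ servers in total, the optimal download per server is asymptotically $D2^q/(N-Dt)$ bits, and exact fixed-point arithmetic attains it. The converse allows arbitrary analog shares, nonlinear processing, leakage and decoding errors, and it uses only nonnegative data. For summation with $t+1$ servers we also determine the trade-off between leakage and download. We then show that the download stays exponential in $q$ for every fixed number of servers. In contrast, it becomes linear in the word length once $N/(Dt)$ exceeds a constant multiple of $q$ plus a logarithmic term.

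## I. Introduction

A floating-point number with $v$ precision bits and $q$ exponent bits has relative error about $2^{-v}$ over about $2^q$ binary orders of magnitude. A fixed-point number needs about $2^q$ bits to cover the same range. This exponential saving allows a numerical program to run without knowing the scale of its result in advance.

Information-theoretically private computation is usually carried out in fixed point. The data are mapped to a finite field and distributed by Shamir's scheme [2]. Then $N=Dt+1$ servers can evaluate a polynomial of degree $D$ without communicating, and no $t$ of them learn anything. Soleymani, Mahdavifar and Avestimehr [1] moved this protocol to the complex numbers so that the servers could use floating-point arithmetic, and named robustness to overflow as a main benefit. Their guarantees, however, assume a known bound on the secret and control the absolute error. The exponent length $q$ is defined in [1] but enters none of its theorems. What can the exponent bits buy when the data must stay hidden?

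An example shows the obstacle. Two servers hold shares of the numbers $a_i8^i$, where $a_i\in\{0,1\}$. A master node wants their sum to relative error $1/8$, so it learns little more than the largest $i$ with $a_i=1$.

Since server 2 learns nothing, its shares can be fixed before the $a_i$ are chosen. Since server 1 learns nothing, its shares are also consistent with the dataset in which the largest number is deleted. Its *old* reply therefore remains valid after the deletion, and the new reply of server 2 can be simulated from the deleted number alone. This reveals the second largest number, then the third, and so on. A single reply of server 1 must contain every $a_i$.

### A. Our contributions

We study the evaluation of a sum of $m$ products of $D$ nonnegative floating-point numbers to relative error $2^{-v}$. As in [1], the entries are encoded independently and the servers do not communicate. Nothing else is assumed about the encoder, the servers or the decoder. Let $c$ be the number of bits returned by each server.

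1. **Fixed point is optimal with few servers.** For $Dt<N\le(D+1)t$, the optimal download is
$$c=(1+o(1))\frac{D2^q}{N-Dt}$$
in the regime of Theorem 5. This includes the choice $N=Dt+1$ of [1]. For instance, two servers that privately add forty double-precision numbers must each return at least 2000 bits.

2. **Leakage helps only at a polynomial rate.** For sums with $N=t+1$ and leakage $\eta$ per entry, the optimal download has order
$$\min\{2^q,\ \eta^{-1}(v+\log(1+\eta2^q))\},$$
up to an additive $O(\log m)$ (Theorem 6). For absolute accuracy, as in [1], the word length needs to grow only like $\log(1/\eta)$.

3. **No fixed number of servers suffices.** With $k=\lceil N/t\rceil$, the download exceeds $(2^q/3)^{1/(2^{k-1}-1)}/(6k^2t)$ (Theorem 9).

4. **Many servers do suffice.** For constant error probability and $\lambda=O(q+\log(mDv))$, perfect privacy and download $O(v+\lambda)$ are achievable with $O(Dt\lambda)$ servers (Theorem 2).

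The last two results do not match. The remaining gap is described in Section VI.

### B. Related work

Secret sharing with real or complex masks is developed further in [3]–[6]. These works relate leakage to numerical error for data of known scale. Interactive protocols for floating-point arithmetic appear in [7], [8]. In particular, Blanton, Goodrich and Yuan [8] start from the method of expanding each number into a very long integer, and use interaction to convert an exact sum back to floating point. Prio [9] computes a maximum without interaction through a unary encoding of its range. Our results show that expansions of this length are necessary with few servers. We know of no earlier lower bound for this problem that is superlinear in the word length.

Our model is information-theoretic homomorphic secret sharing [10] with an arbitrary decoder. Barkol, Ishai and Weinreb [11] proved that multiplying $D$ secrets with additive reconstruction requires $N>Dt$. From them we take the idea of fixing the shares of a coalition in advance to obtain a communication problem. Our bounds concern $N>Dt$, where multiplication is possible, and they rely on hiding changes to the *same* entry from different coalitions. Fosli, Ishai, Kolobov and Wootters [12] achieve download rate $1-Dt/N$ for exact evaluation over finite fields. Our fixed-point upper bound is an instance of their technique.

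The proof of Theorem 5 combines the augmented-indexing argument of [13] with the counting argument for simultaneous messages of [14]. The proof of Theorem 9 removes players one at a time, as Viola and Wigderson [15] do for pointer jumping. Our removal step is different and resembles the correlation-rounding argument of [16]. The game it uses has the insensitivity structure known from the Hales–Jewett theorem [17], [18]. The many-server protocol uses Razborov's random parity test [19].

Section II gives the model and three protocols, and Section III analyzes their accuracy. Section IV proves the lower bounds. Section V evaluates the bounds for double precision, and Section VI concludes.

## II. Problem Formulation and the Protocols

Logarithms are in base 2, and $H_2$ is the binary entropy function. Let $v\ge3$ and $E=2^q$, and define
$$\mathcal F=\{\mu2^e:\ \mu,e\in\mathbb Z,\ 0\le\mu<2^v,\ 0\le e<E\}.$$
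An exponent bias would only rescale the problem. A dataset is an array $x=(x_{j,k})\in\mathcal F^{m\times D}$, and the function to be computed is
$$f(x)=\sum_{j=1}^m u_j,\qquad u_j=\prod_{k=1}^D x_{j,k}.$$
This is a sum for $D=1$ and an inner product for $D=2$. There is no cancellation. We write
$$B=D(E-1+v),\qquad L=\left\lceil\frac{D(E-1)+1}{v}\right\rceil .$$
Every $u_j$ is an integer below $2^B$, and $(L-1)v\le D(E-1)$.

A protocol with $N$ servers and *download* $c$ has three phases.

* **Encoding.** An entry $\xi$ with value $s$ is mapped to a vector of $N$ shares with law $P_{\xi,s}$, independently of the other entries. Shares lie in arbitrary standard Borel spaces. The law of all shares of $x$ is denoted by $P_x$.
* **Computation.** Each server returns $c$ bits, computed from its own shares and a public random variable $\rho$ that is independent of all shares.
* **Decoding.** The master computes an estimate $\hat f$ from the replies and $\rho$.

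Any private coins of the servers or the master can be included in $\rho$. The protocol has *error probability* $\delta$ if, for every dataset,
$$\Pr\big[\,|\hat f-f(x)|\le2^{-v}f(x)\,\big]\ge1-\delta. \tag{1}$$

Let $\eta(n)$ be the largest total variation distance between the laws of the shares of a set of at most $t$ servers, under two datasets that differ in at most $n$ entries. Then $\eta_s=\eta(1)$ is the distinguishing security metric of [1], and $\eta(n)\le n\eta_s$. Privacy is *perfect* if $\eta_s=0$.

**Remark 1.** The evaluation protocol of [1] has this form, with one complex floating-point number as each reply. As in that protocol, the decoder has no side information about the data. This is the situation when the entries come from different owners. A party that already knew the scale of $f(x)$ could rescale the data and would need only absolute accuracy.

Our protocols use a standard tool, which combines replicated sharing [20] with the packing of [12]. Say that a function of the dataset has *degree $d$* if it is a sum of integer-valued functions, each depending on at most $d$ entries.

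**Lemma 1.** *Let $p\ge2$ and $N>dt$. There is a perfectly private encoding with the following properties.*

*(a) For any $g$ of degree $d$, the master can recover $g(x)\bmod p$ from one element of $\mathbb Z_p$ per server.*

*(b) If $p\ge N$ is prime, the same download suffices for $N-dt$ such functions together.*

*Proof.* Write the indicator vector $\chi(s)\in\mathbb Z_p^{\mathcal F}$ of each entry as a uniformly random sum $\sum_{|T|=t}\chi_T$, where $T$ ranges over sets of servers. Give $\chi_T$ to every server outside $T$. A coalition $T$ misses $\chi_T$, so privacy is perfect.

A function of $d$ entries is multilinear in their indicator vectors. Hence a vector of $r$ functions of degree $d$ equals, modulo $p$, a sum of vectors $G_{T_1,\dots,T_d}\in\mathbb Z_p^r$. Each of these is known to all servers outside $T_1\cup\dots\cup T_d$, of which there are at least $N-dt$.

For (a), take $r=1$, assign each summand to one server that knows it, and add the replies. For (b), take $r=N-dt$ and an $r\times N$ Vandermonde matrix $V$ with distinct nodes. For each summand $G$, choose $r$ servers that know it. They compute the unique $z\in\mathbb Z_p^N$ supported on them with $Vz=G$. Each server returns the sum of its coordinates over all summands, and the master applies $V$. ∎

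**Protocol A (fixed point).** Let $r=N-Dt\ge1$. Write each $u_j$ with $r$ digits in base $2^{\lceil B/r\rceil}$. The sum over $j$ of the digits in a given position has degree $D$. Retrieve these $r$ sums by Lemma 1(b), using a prime between $mN2^{\lceil B/r\rceil}$ and twice that number, and recombine them.

**Protocol B (leaky summation).** Let $D=1$, $0<\eta\le1$ and $n=\lceil3/\eta\rceil$. Independently with probability $\eta$, each entry is appended in the clear to all its shares. The servers report the largest revealed value $\tau$, with $\tau=0$ if nothing is revealed. Using two independent encodings from Lemma 1(a), the master retrieves
$$g^+=\sum_{j:\,u_j>\tau}u_j \pmod p,\qquad g^-=\sum_{j:\,0<u_j\le\tau}\Big\lfloor \frac{m2^vu_j}{\tau}\Big\rfloor \pmod{m^22^v+1}.$$
Here $p$ is the least prime for which reduction modulo $p$ is injective on the set $\mathcal S$ of sums of $n$ elements of $\mathcal F$. The master lifts the first residue to $\mathcal S$ and outputs $g^++\tau g^-/(m2^v)$.

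**Protocol C (floating point).** Given $0<\delta<1$, let $\lambda=\lceil\log(mB/\delta)\rceil$ and $w=v+1+\lambda$. Let $n_j$ be the bit length of $u_j$, with $n_j=0$ if $u_j=0$. The public randomness consists of independent uniform bits $\rho_{j,s}$. For $0\le h\le B$, put
$$\Pi_h=\prod_{s=1}^{8\lambda}\Big(1+\sum_{j:\,n_j>h}\rho_{j,s}\Big),$$
and let $\Delta_h=\Pi_h-\Pi_{h-1}$ for $h\geq1$. Let $\mathrm{dig}_\nu$ denote the $\nu$-th least significant digit in base $2^\lambda$. By Lemma 1(a), the master retrieves the residues modulo $2^{2\lambda}$ of
$$g_0=\sum_{h=1}^Bh\Delta_h,\qquad g_\nu=\sum_{h=1}^B\Delta_h\sum_{j=1}^m\mathrm{dig}_\nu\big(\lfloor2^{w-h}u_j\rfloor\big)\quad(1\le\nu\le\lceil w/\lambda\rceil).$$
Using the least nonnegative residues, it outputs $2^{g_0-w}\sum_{\nu\ge1}2^{\lambda(\nu-1)}g_\nu$.

**Remark 2.** These protocols optimize the download only, and the shares in Lemma 1 are long. For $N=Dt+1$, Protocol A can instead use Shamir's scheme over the same prime field. Each share is then as long as a reply.

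## III. Accuracy Analysis

**Theorem 2.**

*(a) If $N>Dt$, Protocol A is perfectly private and exact, with*
$$c\le\Big\lceil\frac{B}{N-Dt}\Big\rceil+\lceil\log(mN)\rceil+1.$$

*(b) If $D=1$ and $N>t$, Protocol B has $\eta_s\le\eta$ and error probability at most $1/10$, with*
$$c=O\big(\eta^{-1}(v+\log(1+\eta E))+\log m\big).$$

*(c) If $N>(8\lambda+1)Dt$, Protocol C is perfectly private and has error probability at most $\delta$, with*
$$c\le2v+6\lambda+2.$$

*Proof.* (a) Every digit sum is smaller than the prime, so it is recovered exactly.

(b) Only the revealed copy leaks, so $\eta_s\le\eta$. At most $n$ entries exceed $\tau$ if $m\le n$ or if one of the $n$ largest entries is revealed. This fails with probability at most $(1-\eta)^n\le e^{-3}<1/10$. When it holds, $g^+$ lies in $\mathcal S$ and is recovered. The integer $g^-\le m^22^v$ is always recovered. The rounding error is at most $2^{-v}\tau\le2^{-v}f(x)$.

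To bound $p$, let $\Sigma=\binom{2^vE+n}{n}$. Then $|\mathcal S|\le\Sigma$ and $\Sigma\ge2^vE+n$. A nonzero difference of elements of $\mathcal S$ has at most $B+\log n\le\Sigma$ prime factors. Thus at most $\Sigma^3$ primes are excluded, and $\log p=O(\log\Sigma)$. Reporting $\tau$ takes $v+q\le\log\Sigma$ bits. Finally,
$$\log\Sigma\le n\log\big(e(1+2^vE/n)\big),$$
which gives the claim.

(c) For fixed $\rho$, each $g_\nu$ has degree $(8\lambda+1)D$, so Lemma 1 applies. The download is $2\lambda(1+\lceil w/\lambda\rceil)\le2v+6\lambda+2$.

Let $n^*=\max_jn_j$. If $h\ge n^*$, then $\Pi_h=1$. If $h<n^*$, the $8\lambda$ factors of $\Pi_h$ have independent uniform parities. By Hoeffding's inequality, at least $2\lambda$ of them are even except with probability $e^{-\lambda}$. Hence, except with probability $Be^{-\lambda}\le\delta$,
$$\Delta_h\equiv\mathbf 1[h=n^*]\pmod{2^{2\lambda}}\qquad(1\le h\le B).$$

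On this event $g_0$ has residue $n^*$. If $n^*=0$, the output is $0=f(x)$. Otherwise, each $\lfloor2^{w-n^*}u_j\rfloor$ is below $2^w$, and each digit sum is below $m2^\lambda\le2^{2\lambda}$. The output is therefore $2^{n^*-w}\sum_j\lfloor2^{w-n^*}u_j\rfloor$. Its error is at most
$$m2^{n^*-w}\le2^{-v}2^{n^*-1}\le2^{-v}f(x).\qquad ∎$$

The lower bounds use (1) only through the following fact.

**Lemma 3.** *Let $S=\sum_{i=0}^ha_i2^{iv}$ with integers $0\le a_i<2^{v-2}$. If $|\hat S-S|\le2^{-v}S$, then $a_h$ is the integer nearest to $2^{-hv}\hat S$.*

*Proof.* We have $2^{-hv}S=a_h+\theta$, where $0\le\theta\le(2^{v-2}-1)/(2^v-1)<1/4$. Also, $2^{-hv}|\hat S-S|\le2^{-v}(a_h+\theta)<1/4$. ∎

If $a_h=0$, the lemma applies again with $h-1$ in place of $h$. So $\hat S$ determines the position and value of the leading nonzero digit, or shows that there is none.

## IV. The Cost of Privacy

Privacy allows an entry to be changed while the shares of a coalition stay fixed. Consider an entry $\xi$, a value $s$ and a set $T$ of at most $t$ servers. To *rewrite $\xi$ to $s$ behind $T$* is to keep the shares $y_T$ of $\xi$ and redraw its other shares from the conditional law of $P_{\xi,s}$ given $y_T$.

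We fix a version of this conditional law that is defined for every $y_T$. We sample it by a measurable function of $y_T$ and an independent uniform *seed* in $[0,1]$. Both steps are possible on standard Borel spaces.

**Lemma 4.** *Let $x$ and $x'$ agree outside a set $S$ of at most $n$ entries. Suppose a random array of shares has law within total variation distance $\epsilon$ of $P_x$. Rewrite the entries of $S$ to their values in $x'$ behind $T$, using fresh seeds. The result has law within $\epsilon+\eta(n)$ of $P_{x'}$.*

*Proof.* The operation is a Markov kernel $\mathsf K$ with $P_{x'}\mathsf K=P_{x'}$. It reads only the shares of the entries outside $S$ and the shares that $T$ holds of the entries in $S$. These two parts are independent under both $P_x$ and $P_{x'}$. The first part has the same law in both cases, and the two laws of the second part are within $\eta(n)$. Thus $P_x\mathsf K$ is within $\eta(n)$ of $P_{x'}$. The claim follows because $\mathsf K$ does not increase total variation distance. ∎

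### A. Privacy with few servers

We now extend the example of Section I. One factor of each term carries a digit, and the other $D-1$ factors select which digits are read. Each selector is hidden from one coalition, whose reply must then serve many selections at once.

**Theorem 5.** *Let $Dt<N\le(D+1)t$. Let $M\ge1$ be an integer with $m\ge LM^{D-1}$, and suppose that $\epsilon=\delta+(D+1)\eta(LM^{D-1})\le1/2$. Then*
$$c\ \ge\ \frac{L\big[(1-\epsilon)(v-2)-H_2(\epsilon)\big]}{N-Dt+(D-1)tL/M}. \tag{2}$$
*In particular, fix $D,t,N$ and let $q,v\to\infty$ with $m\ge2^{qD}$ and $v+\log m=o(2^q)$. If the permitted values of $\delta$ and $\eta(2^{qD})$ tend to zero, the optimal download is*
$$(1+o(1))\frac{D2^q}{N-Dt}.$$

*Proof.* Partition the servers into sets $T_1,\dots,T_D$ of size $t$ and a set $A$ of size $N-Dt\le t$. Index $LM^{D-1}$ of the terms by pairs $(\ell,i)$, where $\ell=(\ell_2,\dots,\ell_D)\in[M]^{D-1}$ and $0\le i<L$. All entries of the other terms remain zero. Since $(L-1)v\le D(E-1)$, we can choose $e_{i,1},\dots,e_{i,D}\in\{0,\dots,E-1\}$ with sum $iv$.

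Let $a=(a_{\ell,i})$ consist of independent uniform digits in $\{0,\dots,2^{v-2}-1\}$. Draw an encoding $Y^0$ of the zero dataset. For each $b=(b_2,\dots,b_D)\in[M]^{D-1}$ and each $0\le h<L$, form an array of shares $Y^{b,h}$ from $Y^0$ as follows.

1. Rewrite the first factor of every term $(\ell,i)$ to $a_{\ell,i}2^{e_{i,1}}$ behind $T_1$.
2. For $k=2,\dots,D$, rewrite the $k$-th factor of every term with $\ell_k=b_k$ to $2^{e_{i,k}}$ behind $T_k$.
3. Rewrite the first factor of every term with $i>h$ to $0$ behind $A$.

Use one seed for each entry in each step, and use the same seeds for all $(b,h)$. Let $\Omega$ consist of $Y^0$, the seeds and $\rho$. It is independent of $a$.

*Decoding a digit.* Fix $a,b,h$. By $D+1$ applications of Lemma 4, the law of $Y^{b,h}$ is within $(D+1)\eta(LM^{D-1})$ of the encoding of a dataset on which
$$f=\sum_{i\le h}a_{b,i}2^{iv}.$$
By (1) and Lemma 3, the replies to $Y^{b,h}$ together with $\rho$ determine $a_{b,h}$, with error probability at most $\epsilon$.

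*Counting the replies.* The construction has three properties.

* The shares of $A$ do not depend on $h$, because step 3 leaves them unchanged.
* For $k\ge2$, the shares of $T_k$ do not depend on $b_k$, because the only step that involves $b_k$ leaves them unchanged.
* The shares of $T_1$ are determined by $\Omega$, $b$, $h$ and $a_{>h}=(a_{\ell,i})_{\ell,\,i>h}$. Indeed, for $i\le h$ its shares of the first factors are still those of $Y^0$.

Let $W$ list the replies of $A$ for every $b$. For each $k\ge2$, let it also list the replies of $T_k$ for every $h$ and every choice of the coordinates of $b$ other than $b_k$. Then
$$H(W)\le c\big[(N-Dt)M^{D-1}+(D-1)tLM^{D-2}\big]. \tag{3}$$

All replies to $Y^{b,h}$ are determined by $(W,\Omega,a_{>h})$. Fano's inequality therefore gives
$$H(a_{b,h}\mid W,\Omega,a_{>h})\le H_2(\epsilon)+\epsilon(v-2).$$
Applying the chain rule in order of decreasing $h$, we get
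$$H(W)\ge I(a;W\mid\Omega)\ge LM^{D-1}\big[(1-\epsilon)(v-2)-H_2(\epsilon)\big]. \tag{4}$$
Inequalities (3) and (4) prove (2).

For the asymptotic statement, take $M=E$. Then $L/M\le D/v+1/E\to0$, so eventually $LM^{D-1}\le2^{qD}\le m$, and $\epsilon\to0$. Since $Lv>D(E-1)$, inequality (2) gives the lower bound. Theorem 2(a) gives the matching upper bound. ∎

**Remark 3.** The bound for $D=3$ also holds for a single coordinate of $X^TXw$, the function computed by the servers in the learning algorithm of [1]. Take $X$ of size $LM\times(LM+1)$ and $w_1=0$. Index the rows by $(\ell_2,i)$ and the columns other than the first by $(\ell_3,i)$. Place the three factors of term $(\ell,i)$ at
$$X_{(\ell_2,i),(\ell_3,i)},\qquad X_{(\ell_2,i),1},\qquad w_{(\ell_3,i)},$$
with zeros elsewhere. Terms that share an entry assign it the same value, and $(X^TXw)_1$ is the sum of the terms. The proof is unchanged.

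### B. Privacy with larger leakage

Theorem 5 assumes that the total leakage on the rewritten entries is small. If each entry leaks $\eta$, about $1/\eta$ entries can still be rewritten. This is enough to show that Protocols A and B together are optimal.

**Theorem 6.** *Let $D=1$, $N=t+1$, $v\le E$, $0<\eta\le1/40$ and $m\ge\min\{1/\eta,L\}$. Define*
$$\Phi=\min\{E,\ \eta^{-1}(v+\log(1+\eta E))\}.$$
*The optimal download with $\eta_s\le\eta$ and $\delta=1/10$ is $\Omega(\Phi)$ and $O(\Phi+\log m)$. The implied constants are absolute.*

*Proof.* The upper bound follows from Theorem 2(b) and from Lemma 1(a) applied to $f$ with $p=m2^B$.

For the lower bound, put $\kappa=\min\{1/\eta,L\}$, $n=\lceil\kappa/40\rceil$ and $G=\lfloor L/n\rfloor$. Then $n\le\min\{m,L,2\kappa\}$ and $2n\eta\le1/10$. Divide the digit positions $0,\dots,nG-1$ into $n$ consecutive runs of length $G$.

Choose $x_1,\dots,x_n$ independently. Let $x_i$ be uniform on the set consisting of $0$ and all $a2^{sv}$ with $1\le a<2^{v-2}$ and $s$ in the $i$-th run. This set has $Q=1+G(2^{v-2}-1)$ elements. By Lemma 3, applied downwards through the $h$-th run, an accurate estimate of $\sum_{i\le h}x_i$ determines $x_h$.

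Let $A$ be one server and $T_1$ the other $t$. Starting from an encoding of zero, rewrite the $n$ entries to $x_1,\dots,x_n$ behind $T_1$. Then rewrite those with $i>h$ to zero behind $A$. Define $\Omega$ as in the proof of Theorem 5. The reply of $A$ does not depend on $h$. Together with $\Omega$ and $(x_i)_{i>h}$, it determines $x_h$ with error probability at most $\delta+2n\eta\le1/5$. Fano's inequality and the chain rule give
$$c\ge n\big(0.8\log Q-H_2(0.2)\big)\ge0.07\,n\log Q,$$
since $Q\ge2$.

Now $\log Q\ge v-2\ge v/3$ and $Q\ge1+G\ge1+E/(4v\kappa)$. Hence
$$v+\log(1+E/\kappa)\le v+\log(4v)+\log Q\le10\log Q.$$
It follows that $c=\Omega\big(\kappa(v+\log(1+E/\kappa))\big)$. For both possible values of $\kappa$, this is $\Omega(\Phi)$. ∎

### C. Privacy with any number of servers

When $N>(D+1)t$, the set $A$ in Theorem 5 is too large for an entry to be rewritten behind it. We use a communication game instead.

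In the *first-star game* $\mathcal G_k(n)$, the input is a word in $\{*,1,\dots,k\}^n$. Player $i$ sees the word with every star replaced by $i$, and sends one message to a referee. The referee must output the position of the first star, or report that there is none. A *$(C,\epsilon)$-strategy* uses public coins and messages of $C$ bits, and errs with probability at most $\epsilon$ on every word.

**Lemma 7.** *Let $k=\lceil N/t\rceil$ and $n\le\min\{m,\lceil E/3\rceil\}$. A protocol with download $c$ yields a $(tc,\ \delta+k\eta(n))$-strategy for $\mathcal G_k(n)$.*

*Proof.* Partition the servers into sets $T_1,\dots,T_k$ of size at most $t$. Consider the dataset in which term $j\le n$ has first factor $2^{3(n-j)}$ and other factors $1$, and all remaining entries are zero. The public coins consist of an encoding of this dataset, the seeds and $\rho$.

Given a word, rewrite the first factor of term $j$ to zero behind $T_i$ if the $j$-th letter is $i$. Leave it unchanged if that letter is a star. The shares of $T_i$ are the same whether a letter is $i$ or a star. Player $i$ can therefore compute and send the replies of $T_i$.

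By $k$ applications of Lemma 4, the law of the shares is within $k\eta(n)$ of an encoding of the dataset that retains exactly the starred terms. An estimate satisfying (1) has relative error at most $1/8$. By Lemma 3 with $v=3$, it locates the first star. ∎

The next lemma removes a player. We ask several questions that this player cannot tell apart. The answers to the earlier questions, with the other players' messages, eventually carry all the useful information in the removed message.

**Lemma 8.** *Let $k\ge2$. A $(C,\epsilon)$-strategy for $\mathcal G_k(Kn)$ yields a $(KC,\epsilon')$-strategy for $\mathcal G_{k-1}(n)$, where*
$$\epsilon'=\epsilon+\sqrt{\frac{C\ln2}{2K}}.$$

*Proof.* There are finitely many words and deterministic strategies. By the minimax theorem, it suffices to achieve average error $\epsilon'$ under an arbitrary distribution $\pi$ on $\{*,1,\dots,k-1\}^n$.

Draw $w_1,\dots,w_K$ independently from $\pi$. Let $J_b$ be the correct answer for $w_b$, and let $\bar w_b$ be $w_b$ with its stars replaced by $k$. Form the concatenations
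$$W^b=\bar w_1\cdots\bar w_{b-1}\,w_b\cdots w_K\qquad(1\le b\le K).$$
The correct answer for $W^b$ determines $J_b$. Fix the coins of the given strategy so that its error probabilities $\epsilon_b$ on $W^b$ have average at most $\epsilon$.

Player $k$ sees $\bar w_1\cdots\bar w_K$ on every $W^b$, and so sends the same message $F$ for every $b$. Let $Z_b$ be the messages of the other players on $W^b$. Put
$$V_b=(Z_b,J_b),\qquad I_b=I(F;V_b\mid V_1,\dots,V_{b-1}).$$
The chain rule gives $\sum_bI_b\le H(F)\le C$. By concavity of the square root, some $b$ satisfies
$$\epsilon_b+\sqrt{I_b\ln2/2}\le\epsilon'.$$
Fix this $b$.

Using fresh randomness, draw $F'$ from the conditional law of $F$ given $V_1,\dots,V_{b-1}$. The relative entropy of the law of $(F,V_1,\dots,V_b)$ with respect to that of $(F',V_1,\dots,V_b)$ is $I_b$. By Pinsker's inequality, these laws are within $\sqrt{I_b\ln2/2}$ in total variation. Running the old referee on $(Z_b,F')$ therefore gives $J_b$ with error probability at most $\epsilon'$.

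This procedure is a strategy for $\mathcal G_{k-1}(n)$. Treat the input as $w_b$, and draw the other words with public coins. The block $w_b$ occurs unaltered in each of $W^1,\dots,W^b$. Hence every player $i<k$ can compute its old messages on these $b$ words and send them, using at most $KC$ bits. The referee knows $J_1,\dots,J_{b-1}$ from the public coins, so it can sample $F'$. ∎

**Theorem 9.** *Let $D\geq1$ and $k=\lceil N/t\rceil\ge2$. Let $1\le n\le\min\{m,\lceil2^q/3\rceil\}$ satisfy $\delta+k\eta(n)\le1/4$. Then*
$$c>\frac{n^{1/(2^{k-1}-1)}}{6k^2t}.$$
*In particular, for fixed $N$ and $m\ge2^q$, every protocol with $\delta+k\eta(2^q)\le1/4$ has download $2^{\Omega(q)}$.*

*Proof.* Lemma 7 gives a $(tc,1/4)$-strategy for $\mathcal G_k(n)$. This forces $c\ge1$. Put $\gamma=6k^2$ and $\beta=\gamma tc$, and suppose that $n\ge\beta^{2^{k-1}-1}$. Padding words with the letter $1$, we obtain a strategy for words of length exactly $\beta^{2^{k-1}-1}$.

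For $j=0,\dots,k-2$, apply Lemma 8 with $K=\beta^{2^j}$. By induction, the message length before step $j$ is $\beta^{2^j}/\gamma$. Each step therefore increases the error by
$$\sqrt{\ln2/(2\gamma)}<\frac1{4k}.$$
The product of the values of $K$ is $\beta^{2^{k-1}-1}$, so we reach a strategy for $\mathcal G_1(1)$ with error below $1/2$. In that game the only player sees the same symbol on both inputs, and the two inputs have different answers. This is a contradiction. ∎

## V. Numerical Examples

Table I evaluates the bounds for $v=52$, $q=11$ and $t=1$, the values used in the experiments of [1]. We take $N=D+1$ and $\delta=0$. We allow $\eta_s=10^{-15}$, the leakage figure reported there for the dataset.

The lower bounds come from (2), with $M=10(D-1)L$ for $D\ge2$. The upper bounds come from Theorem 2(a). Without privacy, one server can return the bit length of $f(x)$ and the $v$ bits that follow its leading one.

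| $D$ | $N$ | Terms $m$ | Without privacy | Private: lower bound | Private: fixed point |
|---|---|---|---|---|---|
| 1 | 2 | 40 | 64 | 2000 | 2107 |
| 2 | 3 | 62,410 | 65 | 3591 | 4217 |
| 3 | 4 | 674,063,600 | 65 | 5410 | 6330 |

*Table I. Bits returned per server for relative error $2^{-52}$.*

A complex double-precision reply has 128 bits. No choice of noise distribution, evaluation points or decoder can close the gap between this length and the lower bounds. This does not conflict with guarantees on absolute error for data of known scale.

## VI. Conclusion and Discussions

We asked whether private, non-communicating servers can retain the dynamic range of floating point at the cost of a floating-point word. With $Dt<N\le(D+1)t$ servers, they must return asymptotically as many bits as exact fixed-point arithmetic requires. For summation with $t+1$ servers, leakage reduces this cost by more than a constant factor only when it is large compared with $v2^{-q}$ per entry. The cost remains exponential in $q$ for every fixed number of servers.

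We have not determined how many servers are needed to remove the exponential cost. Take $D,t,v$ fixed, $m=2^q$, $\delta=1/10$ and perfect privacy. By Theorem 9, a download polynomial in $q$ requires $N/t\ge\log q-\log\log q-O(1)$. By Theorem 2(c), $N/t=O(q)$ suffices. The lower bound is weakened by the squaring of the message length at each use of Lemma 8.

Two other questions remain. The first is whether summation with three servers and $t=1$ requires $\Omega(2^q)$ bits, where Theorem 9 gives $\Omega(2^{q/3})$. The second is whether the download of Protocol C can be achieved with zero error and a comparable number of servers.
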